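\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hfill$\Box$\medskip}

\newcommand{\HG}{\mathit{HG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\begin{document}

\title{On Online Combinatorial Auctions with Vertex Cover Valuations\\ without a Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor proved that the greedy algorithm has an approximation ratio of $\frac74$ for vertex cover valuations when the items arrive in a random order. We ask whether the random order is needed, and show that it is not. A simple randomized online algorithm has an expected approximation ratio of $\frac43$ for any number of bidders and every order fixed in advance, and no online algorithm does better. For weighted hypergraphs with edges of size at most a known $r$, the algorithm has a ratio of $2-\frac{2}{r+1}$. We prove that the best online ratio for this class is $2-\frac{2+o(1)}{r}$ as $r\to\infty$, even with unlimited computation.
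\end{abstract}

\section{Introduction}

A set $M$ of $m$ items is to be divided among a set $N$ of $n$ bidders. Bidder $i$ has a valuation $v_i:2^M\rightarrow\mathbb R$ that is monotone and submodular, with $v_i(\emptyset)=0$. We write $v(T|S)=v(S\cup T)-v(S)$, and $v(j|S)$ when $T=\{j\}$. The items arrive one at a time, and each must be allocated before the next is seen. The algorithm may ask for the value of any bundle of items that have already arrived. It has \emph{approximation ratio} $\alpha$ if its expected welfare $E[\sum_i v_i(S_i)]$ is always at least $\frac1\alpha$ times the optimal welfare. The valuations and the order are fixed before the algorithm tosses its coins.

The greedy algorithm gives each item to a bidder with the largest marginal value, and has a ratio of $2$ \cite{FNW78,LLN01}. Randomization improves this to $2-\frac1n$ \cite{DS06}. No polynomial time algorithm achieves a constant below $2$, even for coverage valuations, unless $NP=RP$ \cite{KPV13}. Much of the later work therefore assumes that the order is random. Greedy then obtains a $0.5096$ fraction of the optimum in general \cite{KMZ18,BFFG19}, and a $0.5119$ fraction for coverage valuations \cite{BTW26}.

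Dobzinski and Mor \cite{DM15} considered \emph{vertex cover valuations}. Here each bidder has a graph on the items, and the value of a bundle is the number of edges that it touches. They proved that greedy with a random order has a ratio of at most $\frac74$ on this class. They also gave instances on which its ratio, with a specified tie-breaking rule, tends to $\frac{240}{177}\approx1.356$. To our knowledge $\frac74$ is the best online guarantee in the literature for these valuations in a random order, and nothing below $2-\frac1n$ was known for $n$ bidders in an arbitrary order.

The result of \cite{DM15} makes two assumptions, one on the valuations and one on the order. We ask what the first is worth without the second.

\vspace{0.1in}\noindent\textbf{Theorem: } For vertex cover valuations, possibly weighted, and any number of bidders, there is a randomized online algorithm with an approximation ratio of $\frac43$ in every order. It makes $O(n)$ value queries per item. When the number of bidders is unrestricted, no online algorithm has a better ratio, even on simple unweighted graphs.

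\vspace{0.1in}\noindent Since $\frac43<\frac{240}{177}$, the guarantee in the worst order is better than any guarantee that holds for greedy, with arbitrary tie-breaking, in a random order.

The algorithm is a hedged version of greedy. Let $S_i$ be the bundle of bidder $i$ when item $j$ arrives, and let $P$ be the set of all earlier items. If he is to receive $j$ with probability $y_i$, he bids
$$v_i(j|S_i)-y_i\cdot v_i(j|P).$$
The probabilities are chosen so that all bidders with $y_i>0$ have the highest bid. The second term discounts exactly those edges at $j$ that have no earlier endpoint, and so might still be covered later.

Every coverage valuation is the vertex cover function of a hypergraph. It is therefore natural to ask how the ratio moves from $\frac43$ to $2$ as the edges grow.

\vspace{0.1in}\noindent\textbf{Theorem: } For vertex cover valuations of weighted hypergraphs with edges of size at most $r$, there is a randomized online algorithm that, given $r$, has an approximation ratio of $2-\frac2{r+1}$ in every order. It makes polynomially many value queries for each fixed $r$. When the number of bidders is unrestricted, every online algorithm, whatever its running time, has a ratio of at least
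$$2-\frac2r-O\left(\frac{\sqrt{\log r}}{r^{3/2}}\right).$$

\vspace{0.1in}\noindent The positive part holds for more than coverage. It is enough that each valuation is a sum of monotone submodular functions that depend on at most $r$ items each, provided that the algorithm has online access to the summands.

Several earlier results are close to ours. With two bidders, vertex cover welfare is a special case of Max 2-SAT. A ratio of $\frac43$ is then attained by the randomized greedy algorithms of \cite{PSWZ17,BFNS15}, given that they can recognize the last variable of a clause. Offline, $\frac43$ follows for any $n$ by rounding the natural linear program as in \cite{GW94}. What is new in the first theorem is that this ratio is attained online for any number of bidders.

Our analysis splits each gain between the item and the edges, as in the primal-dual analyses of online matching \cite{BJN07,DJK13}. The closest technique is that of Feng, Niazadeh and Saberi \cite{FNS21} and Feng and Niazadeh \cite{FN22}. They use regularized convex programs, with regularizers given by a backward recursion in \cite{FN22}, to obtain a $1-(1-\frac1K)^K$ fraction of the optimal fractional matching when the input comes in $K$ batches. In our problem the items are indivisible and the number of rounds is unbounded. Each edge instead keeps its own count of remaining endpoints.

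The lower bound for hypergraphs borrows the shrinking set of competitors from \cite{KVV90,KPV13}. In \cite{KPV13} computational hardness stops the algorithm from profiting by concentrating items on a few bidders. We achieve this with edges weighted by a product measure. Coverage functions defined by probabilities also appear in the information-theoretic bounds of Udwani and Wajc \cite{UW26}. Our contribution here is the dependence on $r$, including the constant in front of $\frac1r$, rather than the limiting value $2$.

Two questions remain open. We do not know the exact ratio for any fixed $r\geq3$. We also do not know whether some online algorithm beats $\frac43$ on graphs when the order is random.

\section{Preliminaries}

We name the items $1,\ldots,m$ in their order of arrival. We let $A_j$ be the bidder to whom the algorithm gives item $j$, and $S_i^j$ the bundle of bidder $i$ after item $j$ is allocated.

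\begin{definition}[vertex cover functions]
Let $G$ be a finite collection of nonempty subsets of $M$, called edges, with weights $w_e\geq0$. Its \emph{vertex cover function} is $v(S)=\sum_{e\in G:\,e\cap S\neq\emptyset}w_e$. We call $G$ a \emph{graph} if all edges have size at most $2$, so loops and parallel edges are allowed.
\end{definition}

\begin{definition}[rank]
A valuation $v$ has \emph{rank at most $r$} if $v=\sum_{g\in F}g$, where each \emph{component} $g$ is monotone, normalized and submodular, and has a set $M_g$ of at most $r$ items such that $g(S)=g(S\cap M_g)$ for all $S$.
\end{definition}

If all edges of $G$ have size at most $r$, then its vertex cover function has rank at most $r$, with one component per edge. By \emph{online access to the components} we mean that when $j$ arrives the algorithm learns which components have $j\in M_g$, and can evaluate them on the items seen so far. Our lower bounds hold even with this access.

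Let $F_i$ be the set of components of bidder $i$. For $j\in M_g$ let
$$h(g,j)=r-|M_g\cap\{1,\ldots,j-1\}|\ \in\{1,\ldots,r\}.$$
This bounds the number of items of $M_g$ that remain to be allocated, including $j$. Define
$$c_h=\frac{h+1}{2h}\quad(h\geq1),\qquad \pi_1(y)=1,\qquad \pi_h(y)=c_{h-1}(1-y)\quad(h\geq2).$$
Note that $1=c_1>c_2>\cdots$, and that $0\leq\pi_h(y)\leq1$ for $y\in[0,1]$. The Hedged Greedy algorithm is the following.

\subsubsection*{$\HG_r(v_1,\ldots,v_n)$}
\begin{enumerate}
\item Start with $S_i^0=\emptyset$ for all $i$.
\item When item $j$ arrives:
\begin{enumerate}
\item For each bidder $i$ form the bid function
$$B_i^j(y)=\sum_{g\in F_i:\ j\in M_g}g(j|S_i^{j-1})\cdot\pi_{h(g,j)}(y).$$
\item Find a distribution $y^j=(y_1^j,\ldots,y_n^j)$ and a number $\lambda_j$ such that $B_i^j(y_i^j)\leq\lambda_j$ for all $i$, with equality whenever $y_i^j>0$.
\item Draw $A_j$ from $y^j$ and give item $j$ to bidder $A_j$.
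\end{enumerate}
\end{enumerate}

Step (b) is water-filling. Write $B_i^j(y)=a_i-f_iy$, where $f_i\geq0$. Let $\lambda_j$ be the smallest number that is at least $a_i$ whenever $f_i=0$ and that satisfies
$$\sum_{i:\,f_i>0}\frac{\max(a_i-\lambda_j,0)}{f_i}\leq1.$$
For $f_i>0$ let $y_i^j$ be the corresponding term of this sum. If the sum is below $1$, then by minimality some bidder has $f_i=0$ and $a_i=\lambda_j$, and he receives the remaining probability. After sorting the $a_i$'s this takes $O(n)$ arithmetic operations.

For vertex cover functions, value queries suffice to compute the bids. For graphs and $r=2$, the edges at $j$ with $h=2$ are those with no earlier item, so
\begin{equation}\label{graphbid}
B_i^j(y)=v_i(j|S_i^{j-1})-y\cdot v_i(j|\{1,\ldots,j-1\}).
\end{equation}
For general $r$, let $X$ be a set of at most $r-1$ earlier items. The total weight of the edges of bidder $i$ that contain $X\cup\{j\}$ is $\sum_{Y\subseteq X}(-1)^{|Y|}v_i(j|Y)$. A second inclusion-exclusion gives the total weight of the edges $e$ with $e\cap\{1,\ldots,j\}=X\cup\{j\}$, and these weights determine $B_i^j$. Thus $O(m^{r-1})$ queries per bidder and item are enough.

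\section{The Approximation Ratio of Online Algorithms}

We write $\OPT$ for the optimal welfare, and $\ALG$ and $\HG_r$ for the welfare of an arbitrary online algorithm and of Hedged Greedy.

\subsection{Lower Bounds}

For graphs we adapt the standard two-by-two example from online matching \cite{KVV90}.

\begin{claim}\label{graphlb}
For every online algorithm and every $k$ there is an instance with $2k$ bidders and simple unweighted graphs on which $E[\ALG]\leq(\frac34+\frac1{2k})\OPT$. If the algorithm is deterministic, there is such an instance with $\ALG\leq(\frac12+\frac1{2k})\OPT$.
\end{claim}
\begin{proof}
The items are $a_1,\ldots,a_k,b_1,\ldots,b_k,z$, in this order. The bidders form $k$ pairs. In pair $\ell$, one bidder has the single edge $\{a_\ell,b_\ell\}$, and the other, whom we call \emph{needy}, has the single edge $\{a_\ell,z\}$. Giving $a_\ell$ to the needy bidder and $b_\ell$ to his partner shows that $\OPT=2k$.

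The bidders who are not needy contribute at most $k$, and item $z$ helps at most one needy bidder. So $\ALG\leq k+1+X$, where $X$ is the number of pairs $\ell$ whose needy bidder receives $a_\ell$. What the algorithm sees while $a_1,\ldots,a_k$ arrive does not depend on who is needy. If the needy bidders are chosen uniformly and independently, then $E[X]\leq\frac k2$. If the algorithm is deterministic, they can be chosen so that $X=0$.
\end{proof}

In particular, the algorithm must be randomized to beat $2$ when the order is not. We now turn to large edges.

\begin{theorem}\label{hyperlb}
For every sufficiently large $r$ and every online algorithm, there is an instance with at most $r$ bidders, whose valuations are vertex cover functions with edges of size at most $r$, on which
$$E[\ALG]\leq\left(\frac12+\frac1{2r}+O\left(\frac{\sqrt{\log r}}{r^{3/2}}\right)\right)\OPT.$$
\end{theorem}
\begin{proof}
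Set
$$T=\lfloor r-3\sqrt{r\ln r}\rfloor,\quad n=T+1,\quad q=\frac1{r^2},\quad \delta=\frac qn,\quad \rho=1-\delta,\quad m=\left\lceil\frac{2\ln r}{\delta}\right\rceil,$$
and let $k_j=1+\lceil T\rho^j\rceil$ for $j=1,\ldots,m$. Then
\begin{equation}\label{params}
2\leq k_j\leq n,\qquad T\rho^j+1\leq k_j\leq T\rho^j+2,\qquad \rho^m\leq r^{-2},\qquad \delta m\leq2\ln r+1.
\end{equation}

The instance is random. Independently for each item $j$, choose a uniformly random set $K_j$ of $k_j$ bidders and a uniformly random bidder $D_j\in K_j$. For $Z\subseteq M$ let $\mu(Z)=q^{|Z|}(1-q)^{m-|Z|}$. This is the distribution of a set that contains each item independently with probability $q$. For each bidder $i$ define
$$\bar e_i(Z)=\{j\in Z:\ i\in K_j,\text{ and there is no }\ell\in Z\text{ with }\ell<j\text{ and }D_\ell=i\}.$$
In words, the edge collects the items of $Z$ for which $i$ competes, and ends at the first one with $D_j=i$. Let $e_i(Z)$ consist of the first $r$ items of $\bar e_i(Z)$, or all of them if there are fewer.

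The hypergraph of bidder $i$ has the edge $e_i(Z)$, of weight $\mu(Z)$, for every $Z$ for which this set is nonempty. Let $v_i$ be its vertex cover function. Let $\bar v_i\geq v_i$ be the function defined in the same way from the sets $\bar e_i(Z)$.

\begin{claim}\label{opt}
$E[\OPT]\geq n(1-2r^{-2})$.
\end{claim}
\begin{proof}
Give each item $j$ to $D_j$. Fix a bidder $i$ and draw $Z$ from $\mu$, independently of the instance. The expected value of bidder $i$ is the probability that $e_i(Z)$ contains an item $j$ with $D_j=i$. This can fail only if no $j\in Z$ has $D_j=i$, or if $X=|\{j\in Z:i\in K_j\}|$ exceeds $r$.

The first event has probability $\rho^m\leq r^{-2}$. As for the second, $X$ is a sum of independent indicators with means $\delta k_j$. By \eqref{params}, for large $r$,
$$E[X]\leq T+2\delta m\leq r-2\sqrt{r\ln r}.$$
The Chernoff bound $\Pr[X\geq E[X]+t]\leq\exp\left(-\frac{t^2}{2(E[X]+t)}\right)$ with $t=r-E[X]$ gives $\Pr[X\geq r]\leq r^{-2}$.
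\end{proof}

Whether $j\in e_i(Z)$ depends only on $K_1,\ldots,K_j$ and $D_1,\ldots,D_{j-1}$. Hence, once we fix the coins of the algorithm, $A_j$ is a function of these variables. We will bound the welfare of its allocation under the larger valuations $\bar v_i$. Item $j$ is worthless to the bidders outside $K_j$, so we may assume that $A_j\in K_j$. Given $K_1,\ldots,K_j$ and $D_1,\ldots,D_{j-1}$, we then have $D_j=A_j$ with probability exactly $1/k_j$.

Let $N_i^j$ be the number of items $\ell<j$ with $i\in\{A_\ell,D_\ell\}$, and let $u_i^j=(1-q)^{N_i^j}$. For $i\in K_j$, the edge $\bar e_i(Z)$ contains $j$ and is disjoint from $S_i^{j-1}$ exactly when $Z$ contains $j$ and none of these $N_i^j$ items. Thus $\bar v_i(j|S_i^{j-1})=qu_i^j$. Define
$$U_j=\frac1nE\Big[\sum_iu_i^j\Big],\qquad W_j=\frac1nE\big[qu_{A_j}^j\big],$$
so that $U_1=1$ and $E[\ALG]\leq n\sum_{j=1}^mW_j$.

\begin{claim}\label{gain}
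$\sum_{j=1}^mW_j\leq1+\frac1T-\delta\sum_{j=1}^mU_j$.
\end{claim}
\begin{proof}
In step $j$ the sum $\sum_iu_i^j$ decreases by $qu_{D_j}^j$, and by a further $qu_{A_j}^j$ if $A_j\neq D_j$. The bidder $D_j$ is uniform in $N$ and independent of the vector $u^j$. Therefore
$$U_{j+1}=\rho U_j-\Big(1-\frac1{k_j}\Big)W_j.$$
Let $\Delta_j=\rho U_j-U_{j+1}$, which is nonnegative by this identity. By \eqref{params},
$$W_j=\Big(1+\frac1{k_j-1}\Big)\Delta_j\leq\Delta_j+\frac{\rho^{-j}\Delta_j}{T}.$$
Both terms telescope:
$$\sum_{j=1}^m\Delta_j=U_1-U_{m+1}-\delta\sum_{j=1}^mU_j,\qquad \sum_{j=1}^m\rho^{-j}\Delta_j=U_1-\rho^{-m}U_{m+1}.$$
Since $U_1=1$ and $U_{m+1}\geq0$, the claim follows.
\end{proof}

The next claim is where we show that favoring some of the bidders does not help.

\begin{claim}\label{convex}
$\delta\sum_{j=1}^mU_j\geq\frac12+\frac1{2T}-O\big(\frac{\log r}{r^2}\big)$.
\end{claim}
\begin{proof}
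Let $H_j=\sum_{\ell<j}1/k_\ell$. The expected size of $\{A_\ell,D_\ell\}$ is $2-1/k_\ell$, so $E[\sum_iN_i^j]=2(j-1)-H_j$ for every algorithm. By Jensen's inequality and $\ln(1-q)\geq-q-q^2$,
$$U_j\geq(1-q)^{(2(j-1)-H_j)/n}\geq e^{-2q\delta m}\,e^{-2\delta(j-1)}\,e^{\delta H_j}\geq(1-2q\delta m)\,\rho^{2(j-1)}(1+\delta H_j).$$
Here $2q\delta m=O(\frac{\log r}{r^2})$. Exchanging the order of summation, and using $\frac{\delta}{1-\rho^2}\geq\frac12$,
\begin{align*}
\delta\sum_{j=1}^m\rho^{2(j-1)}(1+\delta H_j)
&=\frac{\delta}{1-\rho^2}\Big(1-\rho^{2m}+\delta\sum_{\ell=1}^m\frac{\rho^{2\ell}-\rho^{2m}}{k_\ell}\Big)\\
&\geq\frac12\Big(1+\delta\sum_{\ell=1}^m\frac{\rho^{2\ell}}{k_\ell}-\rho^{2m}(1+\delta m)\Big).
\end{align*}
By \eqref{params}, $\rho^{2m}(1+\delta m)=O(\frac{\log r}{r^4})$. Finally, $\frac1{x+2}\geq\frac1x-\frac2{x^2}$ for all $x>0$. Taking $x=T\rho^\ell$ gives
$$\delta\sum_{\ell=1}^m\frac{\rho^{2\ell}}{k_\ell}\geq\delta\sum_{\ell=1}^m\Big(\frac{\rho^\ell}T-\frac2{T^2}\Big)=\frac{\rho(1-\rho^m)}T-\frac{2\delta m}{T^2}=\frac1T-O\Big(\frac{\log r}{r^2}\Big).$$
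Combining the three displays proves the claim.
\end{proof}

We can now finish the proof of Theorem \ref{hyperlb}. Claims \ref{gain} and \ref{convex} hold for every fixing of the coins. Together with Claim \ref{opt} they give
$$E[\ALG]\leq\Big(\frac12+\frac1{2T}+O\Big(\frac{\log r}{r^2}\Big)\Big)E[\OPT],$$
where the expectation is over both the instance and the coins. Some instance in the support therefore satisfies the same inequality. It remains to note that $\frac1T=\frac1r+O(\frac{\sqrt{\log r}}{r^{3/2}})$.
\end{proof}

\subsection{The Upper Bound: Graphs}

From here on we fix an optimal allocation $(\OPT_1,\ldots,\OPT_n)$ of all the items, and let $O_j$ be the bidder who receives item $j$ in it. We treat graphs first, since the proof is short and shows how the general argument is organized.

\begin{theorem}\label{graphs}
If $v_1,\ldots,v_n$ are vertex cover functions of graphs $G_1,\ldots,G_n$, then $E[\HG_2]\geq\frac34\OPT$ for every order of the items.
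\end{theorem}
\begin{proof}
We regard edges of different bidders as distinct. Let $e$ be an edge of $G_i$ and let $\ell$ be its first item. Define the random variable $x_e=y_i^\ell$, and let $p(e,\ell)=1-x_e$. If $e$ has a second item $\ell'$, let $p(e,\ell')$ be $1$ if $A_\ell\neq i$ and $0$ otherwise. Since $A_\ell$ is drawn from $y^\ell$,
\begin{equation}\label{same}
E[p(e,j)]=E[1-x_e]\qquad\text{for every item }j\in e.
\end{equation}
By \eqref{graphbid}, $B_i^j(y_i^j)=\sum_{e\in G_i:\,j\in e}w_e\,p(e,j)$.

Condition on the allocation of the items before $j$. By \eqref{graphbid} and step (b), the expected gain from item $j$ is
$$\sum_iy_i^j\,v_i(j|S_i^{j-1})=\sum_iy_i^jB_i^j(y_i^j)+\sum_i(y_i^j)^2\,v_i(j|\{1,\ldots,j-1\})=\lambda_j+\sum_{e:\ \min e=j}w_ex_e^2.$$
Step (b) also guarantees that $\lambda_j$ is at least the bid of $O_j$. Summing over the items and using \eqref{same},
$$E[\HG_2]\geq\sum_i\sum_{e\in G_i}w_e\,E\big[x_e^2+|e\cap\OPT_i|\cdot(1-x_e)\big].$$
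All terms are nonnegative. If $\OPT_i$ covers $e$, then the expression in brackets is at least $x_e^2+1-x_e=\frac34+(x_e-\frac12)^2\geq\frac34$.
\end{proof}

Theorem \ref{graphs} and Claim \ref{graphlb} prove the first theorem of the introduction. The proof credited each edge with a part of the gain, and then showed that every single edge receives enough, whatever probabilities the other edges force on it. For larger components we keep this accounting and replace the last inequality by an induction on the number of items that remain.

\subsection{The Main Result}

\begin{theorem}\label{main}
Let $v_1,\ldots,v_n$ have rank at most $r$. For every order of the items, the algorithm $\HG_r$, run with online access to the components, satisfies $E[\HG_r]\geq\frac{r+1}{2r}\OPT$.
\end{theorem}
\begin{proof}
Let $g\in F_i$ and $j\in M_g$, and write $y=y_i^j$ and $h=h(g,j)$. The \emph{credit} of $g$ at item $j$ is the nonnegative random variable
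$$R(g,j)=g(j|S_i^{j-1})\cdot\Big(y\big(1-\pi_h(y)\big)+\mathbf 1[O_j=i]\cdot\pi_h(y)\Big).$$
It is determined by the allocation of the items before $j$. We use two claims, whose proofs follow below. The first says that the algorithm can pay for all the credits.

\begin{claim}\label{pay}
$E[\HG_r]\geq\sum_i\sum_{g\in F_i}\sum_{j\in M_g}E[R(g,j)]$.
\end{claim}

The second says that each component collects its share of the optimum.

\begin{claim}\label{collect}
For every $g\in F_i$, $\ \sum_{j\in M_g}E[R(g,j)]\geq c_r\cdot g(\OPT_i)$.
\end{claim}

Together they give $E[\HG_r]\geq c_r\sum_iv_i(\OPT_i)=\frac{r+1}{2r}\OPT$.
\end{proof}

Since $\frac{2r}{r+1}=2-\frac2{r+1}$, Theorems \ref{main} and \ref{hyperlb}, with the implementation by value queries in Section 2, prove the second theorem of the introduction.

\subsubsection*{Proof of Claim \ref{pay}}
Condition on the allocation of the items before $j$. A component with $j\notin M_g$ has zero marginal value for $j$. So the expected gain from item $j$ is
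$$\sum_iy_i^j\,v_i(j|S_i^{j-1})=\sum_iy_i^jB_i^j(y_i^j)+\sum_i\ \sum_{g\in F_i:\,j\in M_g}g(j|S_i^{j-1})\cdot y_i^j\big(1-\pi_{h(g,j)}(y_i^j)\big).$$
By step (b), the first sum on the right equals $\lambda_j$, which is at least $B_{O_j}^j(y_{O_j}^j)$. This bid is the total of the terms with the factor $\mathbf 1[O_j=i]$ in the credits at $j$. The second sum is the total of their other terms. Taking expectations and summing over $j$ proves the claim. \hfill$\Box$

\subsubsection*{Proof of Claim \ref{collect}}
The constants $c_h$ were chosen to satisfy the following inequality.

\begin{claim}\label{square}
For every $h\geq1$ and $y\in[0,1]$, $\ y\big(1-\pi_h(y)\big)+\pi_h(y)\geq c_h$.
\end{claim}
\begin{proof}
For $h=1$ both sides equal $1$. For $h\geq2$ the left side is $y+c_{h-1}(1-y)^2$, and
$$y+\frac{h}{2(h-1)}(1-y)^2-\frac{h+1}{2h}=\frac{(hy-1)^2}{2h(h-1)}\geq0.$$
\end{proof}

Let $j_1<\cdots<j_s$ be the items of $M_g$, so that $s\leq r$ and $h(g,j_t)=r-t+1$. Define
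$$L_t=g\big(\OPT_i\cap\{j_t,\ldots,j_s\}\ \big|\ S_i^{j_t-1}\big)\quad(1\leq t\leq s),\qquad L_{s+1}=0.$$
This is what the rest of the optimal bundle can still add to $g$. In particular $L_1=g(\OPT_i)$. Put $c_0=1$. We will show that, conditioned on the allocation of the items before $j_t$,
\begin{equation}\label{step}
R(g,j_t)+c_{h-1}E[L_{t+1}]\geq c_hL_t,\qquad\text{where }h=r-t+1.
\end{equation}
Taking expectations and summing over $t$, the terms $L_2,\ldots,L_s$ cancel, and Claim \ref{collect} follows.

To prove \eqref{step}, write
$$j=j_t,\qquad S=S_i^{j-1},\qquad y=y_i^j,\qquad a=g(j|S),\qquad Q=\OPT_i\cap\{j_{t+1},\ldots,j_s\}.$$
The items between $j_t$ and $j_{t+1}$ do not affect $g$. Hence $L_{t+1}$ equals $g(Q|S\cup\{j\})$ with probability $y$, and $g(Q|S)$ with probability $1-y$.

\medskip\noindent\emph{Case 1: $O_j=i$.} Here $L_t=a+g(Q|S\cup\{j\})$. By submodularity and monotonicity, $L_{t+1}\geq L_t-a\geq0$ in both outcomes. By Claim \ref{square}, $R(g,j)\geq c_ha$. Since $c_{h-1}\geq c_h$, inequality \eqref{step} follows.

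\medskip\noindent\emph{Case 2: $O_j\neq i$.} Here $L_t=g(Q|S)$. If $h=1$, then $t=s=r$, so $L_t=0$ and \eqref{step} is trivial. Suppose that $h\geq2$, and let $b=\min(a,L_t)$. By monotonicity, $g(Q|S\cup\{j\})$ is nonnegative, and also
$$g(Q|S\cup\{j\})=g(Q\cup S\cup\{j\})-g(S)-a\geq L_t-a.$$
So it is at least $L_t-b$, and therefore $E[L_{t+1}]\geq L_t-yb$. Using $a\geq b$ and $\pi_h(y)=c_{h-1}(1-y)$,
\begin{align*}
R(g,j)+c_{h-1}E[L_{t+1}]&\geq b\,y\big(1-\pi_h(y)\big)+c_{h-1}(L_t-yb)\\
&=b\Big(y\big(1-\pi_h(y)\big)+\pi_h(y)\Big)+c_{h-1}(L_t-b)\\
&\geq c_hb+c_h(L_t-b)=c_hL_t.
\end{align*}
The last inequality uses Claim \ref{square} and $L_t\geq b$. This proves \eqref{step}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BTW26} X.~Bei, Z.~G. Tang, and W.~Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026. Appendix C.

\bibitem{BFFG19} N.~Buchbinder, M.~Feldman, Y.~Filmus, and M.~Garg. Online submodular maximization: Beating 1/2 made simple. In \emph{IPCO}, 2019.

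\bibitem{BFNS15} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{BJN07} N.~Buchbinder, K.~Jain, and J.~Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In \emph{ESA}, 2007.

\bibitem{DJK13} N.~R. Devanur, K.~Jain, and R.~D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

\bibitem{DM15} S.~Dobzinski and A.~Mor. On the greedy algorithm for combinatorial auctions with a random order. arXiv preprint, February 2015.

\bibitem{DS06} S.~Dobzinski and M.~Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In \emph{SODA}, 2006.

\bibitem{FN22} Y.~Feng and R.~Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581, 2022.

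\bibitem{FNS21} Y.~Feng, R.~Niazadeh, and A.~Saberi. Two-stage stochastic matching with application to ride hailing. In \emph{SODA}, 2021.

\bibitem{FNW78} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8, 1978.

\bibitem{GW94} M.~X. Goemans and D.~P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.}, 7(4), 1994.

\bibitem{KPV13} M.~Kapralov, I.~Post, and J.~Vondr\'ak. Online submodular welfare maximization: Greedy is optimal. In \emph{SODA}, 2013.

\bibitem{KVV90} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem{KMZ18} N.~Korula, V.~Mirrokni, and M.~Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. \emph{SIAM J. Comput.}, 47(3), 2018.

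\bibitem{LLN01} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. In \emph{EC}, 2001.

\bibitem{PSWZ17} M.~Poloczek, G.~Schnitger, D.~P. Williamson, and A.~van Zuylen. Greedy algorithms for the maximum satisfiability problem: Simple algorithms and inapproximability bounds. \emph{SIAM J. Comput.}, 46(3), 2017.

\bibitem{UW26} R.~Udwani and D.~Wajc, 2026. Cited as described in Section 8 of H.~Abdi, K.~Banihashem, M.~Hajiaghayi, and D.~Mittal, arXiv:2611.17292, and Section 9.3 of H.~Esfandiari and M.~Hajiaghayi, arXiv:2611.06891.

\end{thebibliography}

\end{document}
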